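# Independent or Inapproximable: Influence Maximization in Multilayer Networks with Latent User Susceptibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the hybrid propagation model for multilayer influence maximization (MLIM), a user has a uniform random threshold on each linear threshold layer. These thresholds belong to one person, so we ask how much dependence among them MLIM can tolerate. We settle the question for thresholds that are conditionally i.i.d. given a latent susceptibility of the user. Either the thresholds are independent, and a $(1-1/e-\epsilon)$ approximation exists, or MLIM is NP-hard to approximate within $n^{1-\epsilon}$ on directed networks with a constant number of layers. The constant depends only on the threshold law. Two layers suffice if a user reuses a single threshold with any fixed positive probability, or under any nonzero negative quadrant dependence. For an arbitrary law on two layers, we also show that the spread is subadditive on all networks only if the thresholds are independent. Throughout, each layer by itself is an ordinary linear threshold network. The main technique is a post-selection construction that amplifies arbitrarily weak dependence.**

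***Index Terms*—Influence maximization, Multilayer social networks, Linear threshold model, Dependent thresholds, Hardness of approximation**

## I. Introduction

Influence maximization (IM) [2] asks for $k$ seeds that activate as many nodes as possible in expectation. Chang, Liu, and Liu [1] study it for people who hold accounts on several platforms. In their *hybrid propagation model*, each platform is a layer with its own diffusion rule, and an active account may or may not pass its activation to another layer. They obtain a $(1-1/e-\epsilon)$ approximation by reverse sampling.

On a linear threshold (LT) layer $i$, user $u$ has a threshold $\theta_u^i$ that is uniform on $[0,1]$. The reverse sampling of [1] treats $\theta_u^1,\theta_u^2,\ldots$ as independent. However, a threshold describes how easily a person is persuaded, and one expects this trait to carry over between platforms.

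**The Dependent Threshold Problem.** We keep every threshold uniform and keep different users independent. We only allow the thresholds of one user to depend on each other. This change is invisible on any isolated layer. *How much dependence can be allowed before good seeds become hard to find?* For latent susceptibility models on sufficiently many layers, the answer is none.

**Challenges and Solutions.** Hardness proofs for non-submodular IM usually start from a node that responds superlinearly to its neighbors [2], [4], [5]. Here every account responds linearly, which creates two difficulties.

First, positive dependence does not obviously make seeds complement each other. We obtain complementarity from a *cross construction*: two routes lead to the same target, and they tend to succeed together when few seeds are present. Additional seeds reduce this overlap relative to the total.

Second, weak dependence gives a tiny effect on a rare event. Boosting the event by repetition introduces diminishing returns, which can erase the effect. We therefore compose many copies without boosting, and send the final signal through a filter that is open only when every copy is in a favorable state. This *post-selection* scales all success probabilities by one constant, while their ratio grows exponentially with the depth.

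**Contributions.**

- We prove a dichotomy for all latent susceptibility models. Unless the thresholds are independent, MLIM is NP-hard to approximate within $n^{1-\epsilon}$ on some constant number of LT layers (Theorem 1).
- We give two conditions under which two layers suffice. They cover every positive probability of threshold reuse and every nonzero negative quadrant dependence (Theorem 2).
- We show that, on two layers, independence is necessary even for subadditivity (Theorem 3).
- We show that, for negatively correlated Gaussian thresholds on two layers, MLIM is approximable if nobody cross-posts or if everybody does, but inapproximable if only some users do (Theorems 2 and 4).

Our hard instances are directed and weighted, and each user in them cross-posts either always or never.

**Roadmap.** Section II discusses earlier work, and Section III states the model and results. Section IV reduces hardness to the existence of one finite gadget, which Section V constructs. Section VI concludes. Two proofs are given in the Appendix.

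## II. Related Work

**Influence maximization in single-layer networks.** Kempe et al. [2] proved submodularity for the LT model, and $n^{1-\epsilon}$-hardness for fixed thresholds. Mossel and Roch [3] extended submodularity to all submodular local functions with independent uniform thresholds. Recent fast algorithms [15] also rely on independence between nodes.

The closest hardness results are those of Schoenebeck and Tao [4] and Li et al. [5]. The former fix a 2-quasi-submodular local function $f$, for which $f(2)>2f(1)$, and prove $n^{\tau}$-hardness with $\tau>0$ depending on $f$. The latter treat nearly submodular local functions. Both amplify a local violation into an approximate AND gate, and we follow that broad plan.

Dependence has been studied in other forms. Chan and Ning [6] keep a threshold fixed over time in a non-progressive model, and show that submodularity can fail on cyclic graphs. Chen et al. [7] allow adversarial dependence among live edges, and their objective remains submodular.

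**Influence maximization in multilayer networks.** Kuhnle et al. [8] give a condition on the layers that makes the multiplex spread submodular. Zhong et al. [9] derive a live-edge representation for a multiplex LT model with independent thresholds. Brummitt et al. [10] let a node use one threshold on all layers, and study cascades on random graphs rather than seed selection.

The proof of submodularity in [1, Theorem 3] argues layer by layer. Its conclusion holds for independent thresholds (Theorem 4 below), but Theorem 3 shows that a proof must use this independence. *In contrast to [4], [5], we change no local function and no marginal distribution, and we reach the optimal exponent $1-\epsilon$ for every dependent susceptibility model on enough layers.*

## III. Preliminaries

### A. The Hybrid Model with Dependent Thresholds

We use the model of [1] with $L\ge2$ layers, all of type LT. Each user $u$ has one account $u^i$ on each layer $i$, and $n$ is the total number of accounts. Intralayer edges are directed and have nonnegative rational weights. The weights entering an account sum to at most 1.

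Account $u^i$ becomes active when the weight of its active intralayer in-neighbors reaches $\theta_u^i$. Interlayer edges join accounts of the same user, and each transmits activation independently with probability equal to its weight. Active accounts stay active. A user is *linked* if all interlayer edges among its accounts have weight 1, and *unlinked* if it has none.

**Definition 1. (Threshold law).** *A threshold law is a distribution of $(\theta^1,\ldots,\theta^L)$ whose marginals are uniform on $[0,1]$. Users draw from it independently. For $L=2$, we write $C(x,y)=\Pr[\theta^1\le x,\ \theta^2\le y]$.*

**Definition 2. (Susceptibility model).** *In a susceptibility model, each user $u$ independently draws a random distribution function $F_u$ from a common law, with $\mathbb E F_u(x)=x$ on $[0,1]$. Given $F_u$, the thresholds of $u$ are i.i.d. with distribution function $F_u$. The model is* dependent *unless $F_u$ is almost surely uniform.*

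A susceptibility model defines a threshold law for every $L$. By de Finetti's theorem, every infinite exchangeable sequence of uniform thresholds arises in this way.

**Example 1.** *In the* reuse model, *a user has one common threshold with probability $\lambda$ and independent thresholds otherwise. In the* Gaussian model, *$\theta^i=\Phi(\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i)$, where $Z,Z_1,\ldots$ are independent standard normal variables with distribution function $\Phi$. On two layers, the Gaussian law is defined for every correlation $\rho\in[-1,1]$.*

### B. Problem Definition

Let $\sigma(S)$ be the expected number of accounts that end up active when the accounts in $S$ are seeded.

**Problem 1. (MLIM under a fixed law).** *Given a network and a budget $k$, find a set $S$ of $k$ accounts that maximizes $\sigma(S)$.*

We call MLIM *inapproximable* if, for every fixed $\epsilon>0$, a polynomial-time algorithm achieving $\sigma(S)\ge \mathrm{OPT}/n^{1-\epsilon}$ would imply P = NP. Counting users instead of accounts changes $\sigma$ by a factor of at most $L$, so our hardness results cover that objective too.

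**Example 2.** *Let each user have one common threshold on two layers. Take linked users $a,b$ and unlinked users $u,v$. Accounts $u^1$ and $v^1$ each receive weight $1/2$ from $a$ and $1/2$ from $b$. Through linked relays, $u^1$ sends weight $1/2$ to $v^2$, and $v^1$ sends weight $1/2$ to $u^2$. A target becomes active if $u^2$ or $v^2$ does.*

*If only one of $a,b$ is seeded, the target needs both $\theta_u\le1/2$ and $\theta_v\le1/2$, which has probability $1/4$. If both are seeded, either inequality suffices, and the probability is $3/4>1/4+1/4$.*

### C. Problem Analyses

**Theorem 1. (Dichotomy).** *Fix a susceptibility model. If it is independent, MLIM has a randomized $(1-1/e-\epsilon)$ approximation for every $L$. If it is dependent, there is a constant $L_0$, determined by the model, such that MLIM is inapproximable for every fixed $L\ge L_0$.*

In particular, the second case applies to the Gaussian model for every $\rho>0$.

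**Theorem 2. (Two layers).** *MLIM on two layers is inapproximable under every threshold law that satisfies one of the following conditions:*

1. *$C(1/r,1/r)\ge 2r^{-5/4}$ for some integer $r\ge2$;*
2. *$C(x,y)+C(1-x,y)<y$ for some $x,y\in(0,1)$.*

Condition 1 holds in the reuse model for every $\lambda>0$, since $C(t,t)\ge\lambda t$. It also holds for the Gaussian law with $\rho>3/5$, since $C(t,t)=t^{2/(1+\rho)+o(1)}$ as $t\to0$ [12].

Condition 2 holds under nonzero negative quadrant dependence, meaning that $C(x,y)\le xy$ everywhere with strict inequality somewhere. This includes the Gaussian law for every $\rho<0$.

**Theorem 3. (Subadditivity).** *Fix any threshold law on two layers. The inequality $\sigma(A\cup B)\le\sigma(A)+\sigma(B)$ holds for all networks and all $A,B$ if and only if the two thresholds are independent.*

The probability that $S$ meets a random set is subadditive in $S$. Hence no dependent law on two layers admits an unbiased reverse-reachable-set estimator on all networks.

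Theorems 1–3 are proved in Section V. We first record the tractable cases.

**Theorem 4.** *The spread is monotone and submodular in each of the following cases:*

- *(a) the thresholds are independent;*
- *(b) all users are unlinked;*
- *(c) $L=2$, all users are linked, and $C$ is convex in each argument.*

*Proof.* We use the following theorem [3]. Suppose node $v$ activates once $f_v(A)\ge\theta_v$, where $A$ is the active set and the $\theta_v$ are independent and uniform. If each $f_v$ is monotone, submodular, and $[0,1]$-valued with $f_v(\emptyset)=0$, then the expected spread is monotone and submodular.

(a) Condition on the interlayer edges that transmit. An account then has local function $\min\{1,w(A)+|A\cap N|\}$, where $w(A)$ is its active intralayer weight and $N$ is its set of transmitting in-neighbors. This function is submodular. Apply [3] and average.

(b) The spread is a sum of single-layer LT spreads.

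(c) Treat each user as one node. With active weights $x,y$ on the two layers, it meets a threshold with probability $g(x,y)=x+y-C(x,y)$. Let $f_u(A)$ be this probability when $A$ is active.

The probability of a trajectory $A_0\subseteq A_1\subseteq\cdots$ is a product over non-seed users of terms $f_u(A_t)-f_u(A_{t-1})$ or $1-f_u(A_\infty)$, where $A_{-1}=\emptyset$. The process therefore has the same law as the threshold model with functions $f_u$.

An increment of $g$ in one variable is nonnegative. It is nonincreasing in that variable by convexity, and in the other because $C$ is a distribution function. Thus $f_u$ is monotone and submodular, and [3] applies. □

In these cases the greedy algorithm with simulation achieves $1-1/e-\epsilon$ [2], given a sampler for the law in case (c). For the Gaussian law with $\rho<0$, the derivative $\partial C/\partial x=\Pr[\theta^2\le y\mid\theta^1=x]$ is nondecreasing in $x$. So (b) and (c) both apply to a law that Theorem 2 shows to be hard.

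## IV. From Superlinear Units to Hardness

### A. Circuits

A *signal* is a linked user, and it is *on* if its accounts are active. We create new signals from old ones using three gates.

- **MIX.** A new linked user receives weights $w_1,\ldots,w_r$ from given signals on layer 1. It is on with probability equal to the total weight of the inputs that are on.
- **OR.** A new linked user receives weight 1 from one signal on layer 1, and weight 1 from another on layer 2. A tree of these gates handles more inputs.
- **TEST.** An account $u^i$ of an unlinked user receives weights from given signals, and sends weight 1 to a new linked user. The new signal is on if and only if the active weight is at least $\theta_u^i$.

Each account serves in at most one TEST, although different accounts of one user may serve in different places. Gates read only earlier signals, so the diffusion evaluates the circuit.

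A *unit* is a finite circuit with $D$ input signals, called *ports*, and one output signal. Its *response* $R(q)$ is the probability that the output is on when the ports are on independently with probability $q$. This is a nondecreasing polynomial on $[0,1]$, with $R(0)=0$ and

$$R'(0)=\sum_{j=1}^{D}\Pr[\text{output on}\mid\text{only port }j\text{ on}]. \tag{1}$$

Feeding each port from a separate copy of another unit composes the two responses.

**Definition 3. (Superlinear unit).** *A unit is superlinear if, for some $q\in(0,1)$,*

$$R(q)>R'(0)\,\ln\frac1{1-q}. \tag{2}$$

The logarithm pays for the diminishing returns of the OR gates that will boost the output.

### B. Amplification

**Lemma 1.** *If a superlinear unit exists, then there are a unit with response $h$ and rationals $0<a<b<1$ such that $a>0.9b$, $h(b)>b$, and $h(q)\le q/4$ for all $q\in[0,a]$.*

**Lemma 2.** *If a threshold law admits a superlinear unit, then MLIM under that law is inapproximable.*

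Lemma 1 uses iterated composition in the manner of Moore and Shannon [13]. Lemma 2 arranges copies of the resulting unit in stages of doubling size. An active fraction above $b$ persists to the last stage. Below $a$, activity dies out faster than the stages grow, wherever the seeds are placed. Both proofs are in the Appendix.

## V. Constructing Superlinear Units

### A. Marks and Switches

A *mark* is an event $B_u$ of positive probability that depends only on the randomness of user $u$ and is defined alike for all users. Put

$$\varphi(x)=\Pr[\theta_u^1\le x\mid B_u].$$

The mark is *informative* if $\varphi(x)\ne x$ for some rational $x\in[0,1]$.

A *switch* for an event $B$ turns a signal $s$ into $s\wedge B$. Switches in series implement intersections. Switches in parallel, followed by an OR, implement unions.

For now, we allow an ideal switch for $B_u$ as an additional gate, and call it a *reading* of $u$. Section V-D implements readings with real accounts. Until then, all TEST gates use layer 1.

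### B. The Cross Construction

Let $T,T'$ be two copies of a unit that share only their ports. We use the same letters for the events that their outputs are on. Let $B$ be an event determined by the marks of the unlinked users of $T$, and let $B'$ be its counterpart in $T'$. The *cross* has output

$$(T\wedge B')\ \vee\ (T'\wedge B).$$

For fixed port states, the pairs $(T,B)$ and $(T',B')$ are i.i.d. Inclusion–exclusion gives

$$\Pr[\text{output on}]=2\Pr[T]\Pr[B]-\Pr[T\wedge B]^2. \tag{3}$$

**Lemma 3.** *For every informative mark, there are a unit, called a* cell, *and an event $E$ of positive probability with the following properties.*

1. *The cell reads each of its unlinked users at most once. The event $E$ is formed from their marks by unions and intersections, with each mark used once.*
2. *If $E$ holds and all ports are on, the output is on.*
3. *$\kappa:=\sum_j\Pr[\text{output on}\mid\text{only port }j\text{ on},\,E]<1$.*

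*Proof.* We have $\varphi(0)=0$ and $\varphi(1)=1$. Suppose that $\varphi(w_1)+\varphi(w_2)+\varphi(w_3)=1$ for all nonnegative rationals $w_i$ with sum 1. Comparing $(x,y,1-x-y)$ with $(x+y,0,1-x-y)$ shows that $\varphi$ is additive on the rationals in $[0,1]$. It is then the identity on them, a contradiction. So we can fix such a triple with $\sum_i\varphi(w_i)\ne1$.

**Case 1: $\sum_i\varphi(w_i)<1$.** Take a single TEST on a user $u$ with weights $w_1,w_2,w_3$, and let $E=B_u$. All three properties hold, and the cell uses no readings.

**Case 2: $\sum_i\varphi(w_i)>1$.** Let

$$\psi(q)=\mathbb E\,\varphi(w_1\xi_1+w_2\xi_2+w_3\xi_3),$$

where the $\xi_i$ are independent Bernoulli variables with mean $q$. Then $\psi(0)=0$ and $\psi'(0)=\sum_i\varphi(w_i)>1$. Hence $\psi(q)>q$ on some interval $(0,q_0]$.

Choose an integer $r>q_0^{-2}$. The iterates of $\psi$ starting at $1/r$ increase while they lie in $(0,q_0]$, and this interval contains no fixed point. So for some $d\ge1$, the $d$-th iterate $z$ exceeds $q_0$. In particular, $rz^2>1$.

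Let $T$ be a complete ternary tree of depth $d$ of TEST gates with weights $w_1,w_2,w_3$, on distinct users. Each of its $3^d$ inputs is a separate MIX that gives weight $1/r$ to each of $r$ common ports. Let $B$ be the event that all unlinked users of $T$ are marked, and put $\beta=\Pr[B]>0$.

Suppose that exactly one port is on. The inputs of the tree are then independent with mean $1/r$. Thresholds are uniform and $\sum_iw_i=1$, so each level preserves this mean, and $\Pr[T]=1/r$. Conditioned on $B$, the users remain independent and each level applies $\psi$. Thus $\Pr[T\mid B]=z$.

Let the cell be the cross of $T$, and let $E=B\cup B'$. Property 1 is immediate. With all ports on, both $T$ and $T'$ are on, which gives Property 2. The output can be on only when $E$ holds, so (3) yields

$$\kappa=\frac{r\,(2\beta/r-\beta^2z^2)}{\Pr[E]}=\frac{2\beta-\beta^2\,rz^2}{2\beta-\beta^2}<1. \qquad\square$$

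### C. Post-Selection

**Lemma 4.** *For every informative mark, there is a superlinear unit that reads each unlinked user at most twice. If Case 1 of Lemma 3 applies, one reading suffices.*

*Proof.* Let the cell have $r$ ports. Form a complete $r$-ary tree of depth $\ell$ from disjoint copies of it, with $D=r^\ell$ ports in total. Let $E^*$ be the intersection of the events $E$ of all copies, and put $\pi=\Pr[E^*]>0$. Pass the output of the root through a switch for $E^*$. This takes one further reading of each unlinked user.

With all ports on, the final output is on exactly when $E^*$ holds.

With one port on, every cell off the path from that port to the root has its output off. Each cell on the path therefore has at most one input on. Conditioned on $E^*$, the users of different cells are independent, and each cell is conditioned only on its own event $E$. Multiplying along the path and summing over ports, (1) gives $R'(0)=\pi\kappa^\ell$.

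Take $q=1-1/(2D)$. All ports are on with probability at least $1/2$, so $R(q)\ge\pi/2$. Therefore (2) holds as soon as

$$\kappa^\ell\ln(2r^\ell)<1/2.$$

Since $\kappa<1$, this is true for large $\ell$. □

### D. Proofs of the Main Theorems

*Proof of Theorem 1.* The independent case is Theorem 4(a).

In a dependent model, $F_u(t)$ is nonconstant for some rational $t\in(0,1)$. Otherwise, almost surely $F_u(t)=t$ for all such $t$, and $F_u$ would be uniform. Choose $c\in(0,1)$ such that $\Pr[F_u(t)=c]=0$ and $0<\Pr[F_u(t)>c]<1$. Let $B_u=\{F_u(t)>c\}$. Then

$$\varphi(t)=\mathbb E[F_u(t)\mid F_u(t)>c]>t,$$

so the mark is informative. Fix the unit supplied by Lemma 4.

We implement each reading by the tribes formula [14]. Take $M=\lceil c^{-m}\rceil$ parallel chains, each consisting of $m$ TEST gates of weight $t$ on unused accounts of $u$, and join them by an OR. This is a switch for the event that all thresholds in some chain are at most $t$.

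Given $F_u(t)=p$, that event has probability $1-(1-p^m)^M$. As $m\to\infty$, this tends to 0 if $p<c$ and to 1 if $p>c$. By dominated convergence, the event differs from $B_u$ with probability tending to 0.

The unit has a fixed number of readings and ports. Hence, for each state of the ports, its output probability converges to the ideal value. Both sides of (2) converge, so the strict inequality holds for some finite $m$.

Each unlinked user needs at most $L_0=1+2mM$ accounts. Lemma 2 completes the proof. □

On two layers, we use marks of the form $B_u=\{\theta_u^2\le y\}$ with rational $y>0$. Then $\varphi(x)=C(x,y)/y$. *One* reading of each user is available exactly, as a TEST of weight $y$ on $u^2$.

*Proof of Theorem 2.* **(1)** Put $y=1/r$. Let $T$ be one TEST on $u^1$ that gives weight $y$ to each of $r$ ports, and take its cross with $B=B_u$. If the active port weight is $x$, then by (3) the output is on with probability $2xy-C(x,y)^2$. Since $C(x,y)\le y$, and by the hypothesis,

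$$R(q)\ge2qy-y^2,\qquad R'(0)=2y-\frac{C(y,y)^2}{y}\le2y-4y^{3/2}.$$

At $q=\sqrt y$, we obtain

$$R(q)\,\frac{1-q}{q}\ge(2y-y^{3/2})(1-\sqrt y)>2y-3y^{3/2}>R'(0).$$

Because $\ln\frac1{1-q}\le\frac q{1-q}$, the unit is superlinear. Apply Lemma 2.

**(2)** The function $C$ is continuous, so we may take $x$ and $y$ rational. The weights $(x,1-x,0)$ fall under Case 1 of Lemma 3. Lemma 4 gives a superlinear unit with one reading per unlinked user, which fits on two layers. Apply Lemma 2. □

*Proof of Theorem 3.* Under independence, $\sigma$ is nonnegative and submodular by Theorem 4(a), and hence subadditive.

Otherwise, continuity gives rationals $x,y\in(0,1)$ with $C(x,y)\ne xy$, so the mark is informative. Take the cell of Lemma 3. In Case 1, append a switch for $E$. In Case 2, the output already implies $E$. Either way, each unlinked user is read once, so two layers suffice.

Seeding all ports turns the output on with probability $\Pr[E]$. The corresponding probabilities for single ports sum to $\kappa\Pr[E]$. Attach $K$ new signals that copy the output with weight 1. If $S$ contains one account of each port, then

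$$\sigma(S)-\sum_{s\in S}\sigma(\{s\})=2K(1-\kappa)\Pr[E]+O(1).$$

This is positive for large $K$, so $\sigma$ is not subadditive. □

## VI. Conclusion

Among latent susceptibility models, independence is exactly the condition under which MLIM has a constant-factor approximation for every number of layers, unless NP-hard problems can be solved efficiently. For threshold reuse and for negative quadrant dependence, two layers already give $n^{1-\epsilon}$-hardness.

We have not determined the approximability on exactly two layers under weak positive dependence, such as the Gaussian law with $0<\rho\le3/5$. Subadditivity fails there, but our amplification needs a second reading of each mark. Undirected networks, and networks in which all users share one cross-posting probability in $(0,1)$, also remain open.

## Appendix

### A. Proof of Lemma 1

*Proof.* Let (2) hold at $q_1$. Choose a rational $g>0$ with

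$$gR'(0)<1\qquad\text{and}\qquad gR(q_1)>\ln\frac1{1-q_1},$$

and an integer $J\ge g$. Take $J$ copies of the unit with disjoint ports. Follow each by a MIX of weight $g/J$, and join the results by an OR. The response is

$$H(q)=1-\bigl(1-gR(q)/J\bigr)^J.$$

We have $H'(0)=gR'(0)<1$ and $H(q_1)\ge1-e^{-gR(q_1)}>q_1$. Thus $q^*=\inf\{q:H(q)>q\}$ is positive, and $H(q)\le q$ on $[0,q^*]$.

By continuity, there is a rational $b\in(q^*,1.05q^*)$ with $H(b)>b$, and necessarily $b<1$. Choose a rational $a\in[0.95q^*,q^*]$, so that $0.9b<a<b$. Choose a rational $\tau<1$ with $\tau H(b)>b$.

Append a MIX of weight $\tau$, and compose the resulting unit with itself $m$ times, where $\tau^m\le1/4$. Call the response $h$. On $[0,a]$ we have $\tau H(q)\le\tau q$, so $h(q)\le q/4$. By monotonicity, $h(b)\ge\tau H(b)>b$. □

### B. Proof of Lemma 2

*Proof.* Feige [11] showed that, for every $\eta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a fraction $1-1/e+\eta$. We use the fraction $2/3$. We may assume that every element lies in some set. Let $N\ge k$ be the size of the instance.

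Take $h,a,b$ from Lemma 1, and let that unit have $D$ ports. Fix $\epsilon\in(0,1)$ and put

$$c=\min\{1,1.2b\},\qquad \gamma=\min\{c-b,\ h(b)-b,\ a/20\},$$

$$W=\lceil20N/a\rceil,\qquad \ell=\lceil(2/\epsilon)\log_2N\rceil.$$

Then $\gamma>0$ and $2c/3\le0.8b\le0.9a$.

**Construction.** Create one signal for each set. For each element, create a new signal equal to the OR of the sets containing it. This *front* has $O(N)$ users. Then add stages $0,\ldots,\ell$.

- Stage 0 has $W$ blocks. Each is a MIX that divides total weight $c$ equally among the element signals.
- Stage $t\ge1$ has $2^tW$ blocks. Each is a copy of the unit. Every port is a new MIX, counted as part of the block, that divides total weight 1 equally among the block outputs of stage $t-1$.

Blocks have constant size, so $n=\Theta(2^\ell W)=\Theta(N^{1+2/\epsilon})$, and the construction takes polynomial time.

Let $X_t$ be the fraction of outputs of stage $t$ that are on. For $t\ge1$, given all earlier stages, the unseeded blocks of stage $t$ have independent outputs with mean $h(X_{t-1})$. Put $\delta=(\ell+1)e^{-2\gamma^2W}$, so that $n\delta\to0$.

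**Case 1: $k$ sets cover all elements.** Seed one account of each of these sets. The outputs of stage 0 have mean $c\ge b+\gamma$. If $X_{t-1}\ge b$, the outputs of stage $t$ have mean at least $h(b)\ge b+\gamma$. By Hoeffding's inequality and a union bound, $X_\ell\ge b$ with probability at least $1-\delta$. Hence $\mathrm{OPT}=\Omega(n)$.

**Case 2: $S$ has size $k$ and turns on at most $2/3$ of the element signals.** The seeds may lie anywhere in the network. They touch at most $k$ blocks of a stage, which contribute at most $k/W\le a/20$ to its fraction.

Unseeded outputs of stage 0 have mean at most $0.9a$. If $X_{t-1}\le a$, those of stage $t$ have mean at most $a/4$. Let $\mathcal E_t$ be the event that $X_0,\ldots,X_t\le a$. Hoeffding's inequality gives $\Pr[\mathcal E_\ell]\ge1-\delta$.

Let $y_t=\mathbb E[2^tWX_t\,\mathbf 1_{\mathcal E_t}]$. Then $y_0\le W$, and

$$y_t\le k+2^tW\,\mathbb E\bigl[\tfrac14X_{t-1}\mathbf 1_{\mathcal E_{t-1}}\bigr]=k+\tfrac12y_{t-1}.$$

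Since $k\le W/2$, it follows that $y_t\le W$ for all $t$.

A block of stage $t\ge1$ contains an active account only if it contains a seed or has a port on. The expected number of such blocks, counted on the event $\mathcal E_{t-1}$, is at most

$$k+D\,2^tW\,\mathbb E[X_{t-1}\mathbf 1_{\mathcal E_{t-1}}]=k+2Dy_{t-1}=O(N).$$

The front and stage 0 contain $O(N)$ accounts. Therefore

$$\sigma(S)\le O(N\ell)+n\delta=O(N\log N)=o(n^\epsilon).$$

**Conclusion.** Suppose an algorithm achieves $\mathrm{OPT}/n^{1-\epsilon}$. If $k$ sets cover all elements, Case 1 shows that it returns a set $S$ with $\sigma(S)=\Omega(n^\epsilon)$. For large $N$, Case 2 then shows that $S$ turns on more than $2/3$ of the element signals.

This is impossible when any $k$ sets cover at most $2/3$ of the elements. Indeed, the front only copies and ORs signals, and the elements turned on by any one seed lie in a single set. The front is deterministic, so we can count these signals in polynomial time and distinguish the two kinds of instances. Hence P = NP. □
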